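# Efficient compressive sensing with an un-trained convolutional generator: $N^{3/2}$ measurements, not $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional generator with $N$ weights can serve as an image prior without training. About $N$ Gaussian measurements suffice for recovery, provided the weights are fitted to global optimality. We ask how many measurements are needed when the estimate must be computed efficiently. For the one-layer deep decoder with random input and orthogonal weights, we find a threshold at $N^{3/2}$. With $O(N^{3/2})$ measurements, a polynomial-time algorithm matches the error guarantee of the global optimum up to constants, including robustness to noise and model mismatch. With $N^{3/2-\epsilon}$ measurements of a random image, no low-degree polynomial estimator gets the error below $3.3\%$ of the image's energy, a level that a linear estimator already reaches with $N^{1+\epsilon}$ measurements. The lower bound rests on an estimate for high-order cumulants of a random orthonormal basis.

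## 1 Introduction

We study the recovery of an image $x^*\in\mathbb R^n$ from $m\ll n$ measurements
$$y=Ax^*+\eta,$$
where $A$ has i.i.d. $\mathcal N(0,1/m)$ entries and $\eta$ is noise. The prior is an un-trained convolutional network $G$: its input is random and fixed, and its weights $C$ are fitted to $y$ [UVL18, HH19].

Heckel [Hec19] proved that a global minimizer $\hat C$ of $\|y-AG(C)\|$ obeys
$$\|G(\hat C)-x^*\|\lesssim \min_C\|G(C)-x^*\|+\|\eta\| \tag{1}$$
once $m$ exceeds the number of weights $N$, up to depth and logarithmic factors. That paper raises two questions. Can an actual algorithm achieve (1)? And is $N$ the right measure of the number of measurements?

Later work addresses the first question in part. Jagatap and Hegde [JH19] analyze projected gradient descent, assuming that the non-convex projection onto the range of $G$ can be computed. Heckel and Soltanolkotabi [HS20] analyze gradient descent for over-parameterized generators. There the network acts as a linear smoother, and the guarantee concerns smooth images rather than (1). If instead the weights are random and known and the *input* is optimized, gradient methods succeed with a number of measurements nearly proportional to the number of unknowns [HV18, Hua+21]. One might expect the same of un-trained generators.

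We find a different answer, already for the one-layer decoder of [Hec19, Thm. 2]. Our contributions are the following.

- We give a polynomial-time algorithm that achieves (1), with the minimum taken over orthogonal weights, from $O(N^{3/2}+N\log n)$ measurements. It needs neither a projection oracle nor a warm start.
- We prove that low-degree polynomial estimators, a standard model of efficient inference, need $N^{3/2-o(1)}$ measurements. The hard images come from uniformly random orthogonal weights.
- We determine the error in between. From $N^{1+\epsilon}$ to $N^{3/2-\epsilon}$ measurements, the best low-degree error stays at a fraction $\frac{\pi-3}{2(\pi-1)}$ of the image's energy.

## 2 The convolutional generator

Let $k$ be even, and let the input $B\in\mathbb R^{n_1\times k}$ have i.i.d. standard Gaussian entries. The generator is
$$G(C)=\frac1{\sqrt{nk}}\,\mathrm{relu}(UBC)\,s,\qquad s=(1,\dots,1,-1,\dots,-1)^T .$$
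Here $C=[c_1,\dots,c_k]\in\mathbb R^{k\times k}$ holds the $N=k^2$ weights. The output weights $s$ are fixed, with half of each sign, as in [HS20].

The matrix $U\in\mathbb R^{n\times n_1}$ performs upsampling and convolution. We assume that its rows have unit norm and that the support of each row meets the supports of at most $100$ others. After rescaling, this covers the fixed $4\times4$ kernel of [Hec19] with periodic boundary, with or without upsampling.

We consider weights in the orthogonal group $O(k)$, which has dimension about $N/2$. The matrices $A,B,U$ are known.

Throughout, $k$ is sufficiently large and $o(1)$ refers to $k\to\infty$. The letter $K$ denotes numerical constants that may change from line to line. Norms of vectors and tensors are Euclidean, and $\|\cdot\|_{\rm op}$ is the operator norm.

## 3 Representing generated images by tensors

The rows $b_i$ of $UB$ are standard Gaussian vectors. For $f:\mathbb R^k\to\mathbb R$, define the image $\mathcal Ef=n^{-1/2}(f(b_i))_{i\le n}$. Then $G(C)=\mathcal Eg_C$, where
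$$g_C(b)=k^{-1/2}\sum_j s_j\,\mathrm{relu}(\langle c_j,b\rangle).$$

Expand $\mathrm{relu}=\sum_p a_ph_p$ in orthonormal Hermite polynomials. The coefficients satisfy
$$a_0^2=\tfrac1{2\pi},\quad a_1=\tfrac12,\quad a_2^2=\tfrac1{4\pi},\quad a_4^2=\tfrac1{48\pi},\quad \sum_pa_p^2=\sum_p p\,a_p^2=\tfrac12 .$$
Moreover, $a_p=0$ for odd $p\ge3$, and $a_p^2\asymp p^{-5/2}$ for even $p\ge 2$.

We identify Gaussian $L^2$ with the direct sum of the spaces of symmetric tensors, so that $h_p(\langle u,\cdot\rangle)$ corresponds to $u^{\otimes p}$ for unit $u$. For $C\in O(k)$,
$$g_C=k^{-1/2}\sum_{p\ge1}a_pT_p(C),\qquad T_p(C)=\sum_js_jc_j^{\otimes p}.$$
The total energy is $\|g_C\|^2=\frac{\pi-1}{2\pi}$. The energy in degrees four and higher is
$$\beta=\frac{\pi-3}{4\pi}.$$
We write $\mathcal E_p$ and $\mathcal E_{\le p}$ for the restrictions of $\mathcal E$ to degree $p$ and to degrees at most $p$.

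This expansion suggests where the threshold lies. The tensors $T_1$ and $T_2$ can be estimated from about $k^2$ measurements, but they only reveal $Cs$ and the span of each half of the columns. The individual columns first appear in $T_4$. As a $k^2\times k^2$ matrix, $T_4$ has $k$ eigenvalues $\pm1$, while the noise in its natural estimate has operator norm about $\sqrt{k^3/m}$. The signal therefore emerges at $m\approx k^3=N^{3/2}$.

## 4 Compressive sensing

### 4.1 A recovery guarantee in polynomial time

Our algorithm searches over the functions
$$f_{C,v}(b)=\frac1{2\sqrt k}\sum_js_j|\langle c_j,b\rangle|+\langle v,b\rangle,\qquad C\in O(k),\ v\in\mathbb R^k,$$
which include $g_C$, with $v=Cs/(2\sqrt k)$. Starting from $C_0=I$ and $v_0=0$, it repeats three steps.

1. Compute $z=A^T(y-A\mathcal Ef_{C_t,v_t})$.
2. Set $v_{t+1}=v_t+\mathcal E_1^*z$ and $M=T_4(C_t)+(\sqrt k/a_4)\,\mathcal E_4^*z$.
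3. Let $M'$ be the best rank-$k$ approximation of $M$ as a $k^2\times k^2$ matrix. Obtain $C_{t+1}$ by applying the decomposition algorithm of Lemma 2 to $M'$.

**Theorem 1.** *Let $n\ge k^{40}$, $m\ge K(k^3+k^2\log n)$ and $\xi\in(0,1/2)$. Let $x^*$ be any image independent of $A$, and let $\eta$ be arbitrary. With probability at least $1-1/k$, after $t=O(\log(1/\xi))$ iterations the estimate $\hat x=\mathcal Ef_{C_t,v_t}$ obeys*
$$\|\hat x-x^*\|\le K\min_{C\in O(k)}\|G(C)-x^*\|+K\|\eta\|+\xi .$$
*The number of arithmetic operations is polynomial in $n$, $m$ and $\log((1+\|y\|)/\xi)$.*

The proof is in Appendix A. In particular, for noiseless measurements of $G(C)$ with $C\in O(k)$, the error decreases geometrically to any prescribed tolerance. We have not optimized the exponent $40$.

Moment tensors have been used before to learn two-layer networks [JSA15, GLM18], and the matrix unfolding is that of tensor PCA [RM14]. The outer loop follows compressive sensing with approximate projections [HIS15]. Lemma 2 starts from the random contractions and spectral clipping of [MSS16, SS17], and adds steps that make the total error proportional to the Euclidean error of the tensor.

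### 4.2 Can an efficient method work with fewer measurements?

A *degree-$D$ estimator* is a map $\hat x=F(y)$ whose coordinates are polynomials in $y$ of degree at most $D$. Their coefficients may depend on $A$ and $B$ in an arbitrary way.

**Theorem 2.** *Fix $\epsilon,\zeta\in(0,1)$, and let $k$ be sufficiently large. Let $m\le k^{3-\epsilon}$ and $1\le D\le k^{\epsilon/40}$, and let $C$ be uniformly distributed on $O(k)$. In each of the following cases, with probability at least $1-1/k$ over $B$, every degree-$D$ estimator obeys*
$$\mathbb E_{C,A,\eta}\|\hat x-x^*\|^2\ge\beta-\zeta .$$

*(a) We have $n\ge k^{KD}$, $x^*=G(C)$ and $\eta=0$.*

*(b) We have $n\ge k^{K(\zeta)}$, the noise $\eta\sim\mathcal N(0,\zeta I/m)$ is independent, and $x^*$ is the bounded-degree Hermite truncation of $G(C)$ defined in Appendix B. It satisfies $\mathbb E_C\|x^*-G(C)\|^2\le\zeta$.*

The proof is in Appendix B. By (1), with $Kk^2\log n$ measurements the global minimizer has error zero in case (a) and typically $O(\sqrt\zeta)$ in case (b). Part (a) shows that the barrier requires neither noise nor mismatch. Part (b) shows that, for images of polynomial size, the robust guarantee (1) is out of reach even for polynomially growing degree.

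The next statement, proved in Appendix C, shows that both the constant $\beta$ and the exponent $3$ are sharp within this class of estimators.

**Proposition 1.** *Fix $\epsilon\in(0,1)$. Let $n\ge k^{40}$, $\eta=0$ and $x^*=G(C)$ with $C\in O(k)$. The following holds with probability at least $1-1/k$ over $B$. If $m\ge k^{2+\epsilon}$, a linear estimator has mean squared error $\beta+o(1)$. If $m\ge k^{3+\epsilon}$, an estimator of degree $O(1/\epsilon)$ has mean squared error $\beta-a_4^2+o(1)$.*

The closest earlier lower bounds concern networks whose low-order moments are designed to vanish [Dia+20], networks much wider than their input [MM19], and low-rank tensor regression [LZ24]. For learning random networks of width proportional to the input dimension, [Bar+25] report that the individual units are hard to find, based on statistical physics and experiments.

The difficulty in our setting is that one channel is easy to recover when the others are known, so the proof must use that the channels mask each other. We start from the cumulant bound of Schramm and Wein [SW22] and use Weingarten calculus, which [KMW24] applied to other low-degree problems.

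Theorem 2 is unconditional for polynomial estimators. For arbitrary efficient algorithms, including gradient descent on the ReLU loss, it is evidence rather than proof. Extending Theorem 1 to non-orthogonal weights or deeper decoders remains open.

## References

[Bar+25] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. Preprint, 2025.

[Che+24] C.-F. Chen, J. Garza-Vargas, J. Tropp, R. van Handel. A new approach to strong convergence. Preprint, 2024.

[CS06] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.

[Dia+20] I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*, 2020.

[Eat89] M. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

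[GLM18] R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018.

[Hec19] R. Heckel. Regularizing linear inverse problems with convolutional neural networks. arXiv:1907.03100, 2019.

[HH19] R. Heckel, P. Hand. Deep decoder: Concise image representations from untrained non-convolutional networks. *ICLR*, 2019.

[HIS15] C. Hegde, P. Indyk, L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.

[HS20] R. Heckel, M. Soltanolkotabi. Compressive sensing with un-trained neural networks: Gradient descent finds the smoothest approximation. arXiv:2005.03991, 2020.

[Hua+21] W. Huang, P. Hand, R. Heckel, V. Voroninski. A provably convergent scheme for compressive sensing under random generative priors. *J. Fourier Anal. Appl.*, 2021.

[HV18] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.

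[JH19] G. Jagatap, C. Hegde. Algorithmic guarantees for inverse imaging with untrained network priors. *NeurIPS*, 2019.

[JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. Preprint, 2015.

[KMW24] D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

[Lia+17] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

[LZ24] Y. Luo, A. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Ann. Statist.*, 2024.

[MM19] M. Mondelli, A. Montanari. On the connection between learning two-layer neural networks and tensor decomposition. *AISTATS*, 2019.

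[MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[RM14] E. Richard, A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

[SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.

[SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[UVL18] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. *CVPR*, 2018.

## A Proof of Theorem 1

Let $d(C,C')=\min_\Sigma\|C-C'\Sigma\|$, where $\Sigma$ ranges over the signed permutation matrices that preserve each half of the indices. Replacing $C$ by $C\Sigma$ changes neither $f_{C,v}$ nor $T_4(C)$. The proof uses two lemmas.

**Lemma 1.** *If $n\ge k^{40}$, the following holds with probability at least $1-1/(2k)$. First, $\|\mathcal E_{\le4}^*\mathcal E_{\le4}-I\|_{\rm op}\le k^{-5}$. Second, for every $\delta=f_{C,v}-f_{C',v'}$, with $\rho=d(C,C')/\sqrt k+\|v-v'\|$,*
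$$\|\delta\|\le K\rho,\qquad \|\mathcal E_{\le4}^*\mathcal E\delta-\delta_{\le4}\|\le k^{-5}\rho,\qquad \big|\|\mathcal E\delta\|^2-\|\delta\|^2\big|\le k^{-5}\rho^2 .$$
*Here $\delta_{\le 4}$ is the part of degree at most four. The same bounds hold for $\delta=g_C$, $C\in O(k)$, with $\rho=1$.*

**Lemma 2.** *There is a randomized algorithm that, given a $4$-tensor $M$ and $\xi\in(0,1/2)$, returns $\hat C\in O(k)$ in time polynomial in $k$ and $\log((1+\|M\|)/\xi)$. For each fixed $C\in O(k)$, with probability at least $1-\xi$,*
$$d(\hat C,C)\le K\|M-T_4(C)\|+\xi .$$

**The measurement matrix.** We work on the event of Lemma 1. Let $\mathcal Q$ consist of the unit vectors of degree one and the symmetrizations of all unit-norm $k^2\times k^2$ matrices of rank at most $2k$. Those matrices have Gaussian width at most $\sqrt{2k}\cdot2k$. Hence $S_1=\mathcal E\mathcal Q$ has width at most $Kk^{3/2}$ and radius at most $2$.

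We count subspaces as in [Hec19]. Each column of $C$ produces at most $(n+1)^k$ activation patterns. Thus all vectors $\mathcal E(f_{C,v}-f_{C',v'})$ lie in at most $(n+1)^{2k^2}$ subspaces of dimension at most $2k^2+k$. The union $S_2$ of their unit balls has width at most $Kk\sqrt{\log n}$.

For a symmetric set of width $w$ and radius $r$, the deviation inequality of [Lia+17] states that, with probability at least $1-2e^{-u^2}$,
$$\sup_x\big|\|Ax\|-\|x\|\big|\le K(w+ur)/\sqrt m .$$
Apply it to $S_1+S_2$ with $u=k$, polarize, and use Lemma 1. For any prescribed constant $\theta>0$, if the constant in the bound on $m$ is large enough, then for all $q\in\mathcal Q$ and all $\delta=f_{C,v}-f_{C',v'}$,
$$|\langle A\mathcal Eq,A\mathcal E\delta\rangle-\langle q,\delta\rangle|\le\theta\rho,\qquad \|A\mathcal Eq\|\le3. \tag{2}$$

**One iteration.** Let $C_\star$ attain the minimum in the theorem, write $g_{C_\star}=f_{C_\star,v_\star}$, and put $e=y-AG(C_\star)$. With probability $1-e^{-\Omega(m)}$,
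$$\|e\|\le2\|x^*-G(C_\star)\|+\|\eta\| .$$
Let $\delta_t=f_{C_\star,v_\star}-f_{C_t,v_t}$, with associated distance $\rho_t$. Then $z=A^TA\mathcal E\delta_t+A^Te$, so (2) gives
$$|\langle\mathcal Eq,z\rangle-\langle q,\delta_t\rangle|\le\theta\rho_t+3\|e\|\qquad(q\in\mathcal Q). \tag{3}$$

Taking $q$ of degree one yields $\|v_{t+1}-v_\star\|\le\theta\rho_t+3\|e\|$.

For $q$ of degree four, the left side of (3) equals $|a_4|k^{-1/2}|\langle q,M-T\rangle|$, where $T=T_4(C_\star)$. Since $T$ has rank $k$, we have $\|M'-M\|\le\|T-M\|$, that is,
$$\|M'-T\|^2\le2\langle M'-T,M-T\rangle.$$
The matrix $M'-T$ has rank at most $2k$, and $M-T$ is a symmetric tensor. Therefore $\|M'-T\|\le K\sqrt k(\theta\rho_t+3\|e\|)$.

Apply Lemma 2 with tolerance $\xi'=(\xi/k)^2$ and fresh randomness. For small $\theta$,
$$\rho_{t+1}\le\tfrac12\rho_t+K\|e\|+\xi' .$$
Since $\rho_0\le3$ and $\|\mathcal E\delta_t\|\le K\rho_t$, the theorem follows after $O(\log(1/\xi))$ iterations. The failure probabilities sum to less than $1/k$. ∎

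### A.1 Proof of Lemma 1

Align $C'$ so that $d(C,C')=\|C-C'\|$, and put $\gamma_{ij}=\langle c_i,c'_j\rangle$. For $p\ge2$, orthogonality gives
$$\|T_p(C)-T_p(C')\|^2\le2\sum_j(1-\gamma_{jj}^p)+2\sum_{i\ne j}\gamma_{ij}^2\le(p+2)\|C-C'\|^2 .$$
Summing with weights $a_p^2/k$ proves $\|\delta\|\le K\rho$.

Split the pixels into $101$ classes such that the $b_i$ within each class are independent. Let $\mu$ be a monomial of degree at most $8$. Let $H$ range over intersections of at most two half-spaces through the origin; these cut out at most $(n+1)^{2k}+1$ subsets of the pixels. Symmetrization in each class gives
$$\mathbb E\sup_H\Big|\frac1n\sum_i\mu(b_i)1_H(b_i)-\mathbb E\,\mu1_H\Big|\le K\sqrt{\frac{k\log n}n}.$$
There are at most $Kk^8$ monomials. By Markov's inequality, all these deviations are at most $k^{-10}$ with the stated probability.

The monomial coefficients of a unit-norm polynomial of degree at most four have $\ell_1$ norm at most $Kk^2$. Moreover, with $c_{j,\tau}=\tau c_j+(1-\tau)c_j'$,
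$$\delta(b)=\langle v-v',b\rangle+\frac1{\sqrt k}\int_0^1\sum_js_j\big(1_{\langle c_{j,\tau},b\rangle>0}-\tfrac12\big)\langle c_j-c_j',b\rangle\,d\tau .$$
This is a combination of coordinates and of coordinates times half-space indicators, with total coefficient mass at most $Kk\rho$. The function $g_C$ is such a combination with mass at most $k$. Expanding the inner products proves the remaining bounds. ∎

### A.2 Proof of Lemma 2

We use small constants $\alpha_0$, $\alpha_1=\alpha_0^2/128$ and $\alpha_2$, chosen in this order. Distances between unit vectors are taken up to sign.

**Clipping.** Project $M$ onto the convex set of symmetric tensors whose $k\times k^3$ unfolding has operator norm at most one, and call the result $\tilde T$. This is a semidefinite program, whose numerical error can be absorbed in $\xi$. The set contains $T=T_4(C)$, so $E=\tilde T-T$ has norm $\Delta\le\|M-T\|$. As a multilinear form, $E$ is bounded by $2$ on unit vectors.

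Put $e_j=\|E(c_j,\cdot,\cdot,\cdot)\|$, so that $\sum_je_j^2=\Delta^2$. Call $j$ *good* if $e_j\le\alpha_2$. At most $K\Delta^2$ indices are not good.

**Starting points.** Draw a standard Gaussian $k\times k$ matrix $Z$, and take a unit eigenvector of $\tilde T(\cdot,\cdot,Z)$ whose eigenvalue has the largest modulus.

For symmetric $k\times k$ matrices with $\sum_iH_i^2\preceq I$ and independent standard Gaussians $g_i$, one has $\mathbb E\|\sum_ig_iH_i\|_{\rm op}\le\sqrt{2\log2k}$ [Tro15]. By the clipping, this applies to the slices of $\tilde T$. Write $Z=g\,c_jc_j^T+Z'$ with $g$ independent of $Z'$. By Jensen's inequality, the bound also holds for $\tilde T(\cdot,\cdot,Z')$. Hence, with probability at least $k^{-K}$,
$$\|\tilde T(\cdot,\cdot,Z')\|_{\rm op}\le2\sqrt{2\log 2k}\le\alpha_2g .$$
For good $j$ this gives $\|g^{-1}\tilde T(\cdot,\cdot,Z)-s_jc_jc_j^T\|_{\rm op}\le2\alpha_2$, so the eigenvector is within $10\alpha_2$ of $c_j$. After $k^{K}\log(1/\xi)$ draws, with a larger $K$, every good $j$ has such a starting point with probability at least $1-\xi$.

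**Refinement.** From each starting point, run $S=\lceil K\log(k/\xi)\rceil$ steps of
$$u\leftarrow\tilde T(u,u,u,\cdot)/\|\tilde T(u,u,u,\cdot)\|,$$
discarding the point if a denominator vanishes. If $\|u-c_j\|=\lambda\le1$, expansion around $c_j$ gives
$$\|T(u,u,u,\cdot)-s_jc_j\|\le3\lambda^2,\qquad\|E(u,u,u,\cdot)\|\le7e_j+2\lambda^3 .$$
The next distance is thus at most $14(\lambda^2+e_j)$. Take $\alpha_0=1/56$. For good $j$, every run starting within $2\alpha_0$ of $c_j$ then ends within $\lambda_j=28e_j+2^{-S}$ of $c_j$.

Keep an endpoint $u$ only if it is within $\alpha_0$ of its starting point and $|\langle\tilde T,u^{\otimes4}\rangle|\ge1-\alpha_0^2/4$. Each kept vector is of one of three types.

1. It is within $\alpha_0$ of $c_j$ for a good $j$. Then it is within $\lambda_j$ of $c_j$, and $\langle\tilde T,u^{\otimes4}\rangle$ has sign $s_j$. For small $\alpha_2$, every good $j$ has a kept vector of this type.
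2. It is within $\alpha_0$ of $c_j$ for some $j$ that is not good.
3. It is farther than $\alpha_0$ from every $c_j$. Then $|\langle T,u^{\otimes4}\rangle|\le\max_j\langle u,c_j\rangle^2\le1-\alpha_0^2/2$, so $|\langle E,u^{\otimes4}\rangle|\ge\alpha_0^2/4$.

**Selection.** Go through the kept vectors, and accept one if its projection onto the span of those already accepted has norm at most $\alpha_1$. At most one vector near each $c_j$ is accepted, so at most $K\Delta^2$ accepted vectors have type 2.

Gram–Schmidt orthonormalization moves each accepted $u$ by at most $2\alpha_1$, to a vector $\hat u$. For type 3,
$$|\langle E,\hat u^{\otimes4}\rangle|\ge\alpha_0^2/4-16\alpha_1=\alpha_0^2/8.$$
By Bessel's inequality, at most $K\Delta^2$ accepted vectors have type 3.

Let $J$ be the set of indices of accepted vectors of type 1. Let $\Pi$ project onto the span of all accepted vectors, and put $\Delta'=\Delta+\sqrt k\,2^{-S}$. Then
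$$\sum_{j\notin J}\|\Pi c_j\|^2=\operatorname{rank}\Pi-\sum_{j\in J}\|\Pi c_j\|^2\le K\Delta^2+\sum_{j\in J}\lambda_j^2\le K\Delta'^2 .$$
A good $j\notin J$ has a rejected vector of type 1, so $\|\Pi c_j\|\ge\alpha_1-\lambda_j\ge\alpha_1/2$. It follows that $k-|J|\le K\Delta'^2$.

Finally, place the accepted vectors in the first or second half of a $k\times k$ matrix according to the sign of $\langle\tilde T,u^{\otimes4}\rangle$. Drop any overflow and pad with zeros. The overflow is at most the number of accepted vectors of types 2 and 3.All but $K\Delta'^2$ columns therefore have type 1, and the matrix is within $K\Delta'$ of some $C\Sigma$. Return the nearest orthogonal matrix, which at most doubles this distance. ∎

## B Proof of Theorem 2

For even $P\ge4$, define
$$X(C)=k^{-1/2}\sum_{1\le p\le P}a_pT_p(C),\qquad\beta_P=\sum_{4\le p\le P}a_p^2 .$$
We deduce the theorem from the following statement.

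**Proposition 2.** *Let $C$ be uniform on $O(k)$ and $y=A'X(C)+\sigma z$. Here $A'$ has $m$ rows, $A'$ and $z$ are independent and standard Gaussian, and $0<\sigma\le1$. Put $R=(D+1)P$ and $\bar m=\max(m,k^2)$. If $K\bar mR^{16}\le\sigma^2k^3$, then every degree-$D$ polynomial $F$, with coefficients depending arbitrarily on $A'$, obeys*
$$\mathbb E\|F(y)-X(C)\|^2\ge\beta_P-KR^{16}/k .$$

**From tensors to images.** Suppose $n\ge k^{8P}$. For fixed functions $f,f'$, bounded dependence gives
$$\mathbb E_B\big(\langle\mathcal Ef,\mathcal Ef'\rangle-\langle f,f'\rangle\big)^2\le101\,\|f\|_{L^4}^2\|f'\|_{L^4}^2/n.$$
We have $\|g_C\|_{L^4}\le K$. The polynomials of degree at most $P$ form a space of dimension at most $(k+1)^P$ and satisfy $\|f\|_{L^4}\le3^{P/2}\|f\|$ by hypercontractivity.

Let $\tilde C$ be an independent copy of $C$. By Markov's inequality, with probability at least $1-1/k$, each of
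$$\|\mathcal E_{\le P}^*\mathcal E_{\le P}-I\|_{\rm op},\qquad \mathbb E_C\|\mathcal E_{\le P}^*G(C)-X(C)\|,$$
$$\mathbb E_C\big|\|G(C)\|^2-\|g_C\|^2\big|,\qquad \mathbb E_{C,\tilde C}\big|\langle G(C),G(\tilde C)\rangle-\langle g_C,g_{\tilde C}\rangle\big| \tag{4}$$
is at most $k^{-P}$, and also $\sup_{C\in O(k)}\|G(C)\|^2\le\|UB\|^2/n\le k^3$. Fix such a $B$.

Let $\mathcal I$ be the isometry in the polar decomposition of $\mathcal E_{\le P}$, so that $\|\mathcal I-\mathcal E_{\le P}\|_{\rm op}\le k^{-P}$. The *Hermite truncation* of $G(C)$ is $x'=\mathcal IX(C)$. By (4),
$$\mathbb E_C\|x'-G(C)\|^2=\beta-\beta_P+o(1).$$
The matrix $A'=\sqrt m\,A\mathcal I$ is standard Gaussian, and the remaining part of $A$ is independent of it. Thus Proposition 2 applies to estimating $x'$ from $\sqrt m\,Ax'+\sigma z$.

**Part (b).** Choose a constant $P$ with $\beta-\beta_P\le\zeta/2$, and take $x^*=x'$ and $\sigma^2=\zeta$. Proposition 2 gives the claim.

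**Part (a).** We show that the high-degree part of $G(C)$ acts as noise. Take $P=K_1D$ for a large even constant $K_1$, and $\sigma^2=\beta-\beta_P\ge P^{-5/2}/K$. Then $R^{16}/\sigma^2=O(D^{35})=o(k^\epsilon)$, so Proposition 2 applies. Put
$$x=G(C),\qquad y=\sqrt m\,Ax,\qquad y'=\sqrt m\,Ax'+\sigma z .$$
Tildes denote the same objects for an independent copy of $(C,z)$ and the same $A$.

Since $P\le\sqrt k$,
$$\mathbb E\big|\langle g_C,g_{\tilde C}\rangle-\langle X(C),X(\tilde C)\rangle\big|\le k\,\mathbb E\langle c_1,\tilde c_1\rangle^P\le k(P/k)^{P/2}\le k^{1-P/4}.$$
Together with (4), this shows that $\langle x,\tilde x\rangle$, $\langle x,\tilde x'\rangle$ and $\langle x',\tilde x\rangle$ are each within $k^{-P/8}$ of $\langle x',\tilde x'\rangle$ in $L^1$. Likewise, $\|x\|^2$ is within $k^{-P}$ of $\|x'\|^2+\sigma^2$ in $L^1$.

For a monomial $\mu$ of degree at most $2D$, let
$$\Delta_\mu=\mathbb E[\mu(y)-\mu(y')\mid A],\qquad\Delta'_\mu=\mathbb E[\mu(y)x-\mu(y')x'\mid A].$$
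Expand each square using the independent copy, and integrate first over $A,z,\tilde z$. This gives four terms with signs $+,-,-,+$. By Wick's formula, they are the same polynomial evaluated at the variances and covariances just compared. The polynomial has degree at most $2D+1$ and coefficient sum at most $(4D)^{2D}$, and its arguments are bounded by $k^3$. Hence
$$\mathbb E\Delta_\mu^2+\mathbb E\|\Delta'_\mu\|^2\le k^{KD-P/8}.$$
There are at most $k^{6D}$ monomials. For any constant $K_2$, taking $K_1$ large therefore ensures that, with probability at least $1-2/k$ over $A$,
$$\max_\mu\big(|\Delta_\mu|+\|\Delta_\mu'\|\big)\le k^{-K_2D},\qquad\mathbb E\big[\|\sqrt mAx'\|^2\mid A\big]\le k^4. \tag{5}$$

Fix such an $A$. Let $F=\sum_\mu F_\mu\mu$ have degree at most $D$, and put $W^2=\mathbb E[\|F(y')\|^2\mid A]$. By Markov's inequality, some $C$ satisfies both
$$\|\sqrt mAx'\|^2\le3k^4\qquad\text{and}\qquad\mathbb E_z\|F(\sqrt mAx'+\sigma z)\|^2\le3W^2.$$
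For this $C$, expand $F$ in Hermite polynomials of $z$ and substitute $z=(y'-\sqrt mAx')/\sigma$. Since $\sigma\ge1/k$, this gives $\sum_\mu\|F_\mu\|\le k^{KD}W$, with $K$ independent of $K_1$. For large $K_2$, (4) and (5) now imply
$$\mathbb E[\|F(y)-x\|^2\mid A]\ge\sigma^2+\mathbb E[\|F(y')-x'\|^2\mid A]-(1+W^2)/k .$$

Let $\mathrm{err}(A)\le1$ be the least conditional error of a degree-$D$ estimate of $x'$ from $y'$. Since $W^2\le2\mathbb E[\|F(y')-x'\|^2\mid A]+2$, the right side is at least $\sigma^2+\mathrm{err}(A)-5/k$. Proposition 2 gives $\mathbb E\,\mathrm{err}(A)\ge\beta_P-o(1)$. Averaging over $A$ yields the lower bound $\sigma^2+\beta_P-o(1)=\beta-o(1)$. ∎

### B.1 Proof of Proposition 2

The joint cumulant of random tensors means the tensor of joint cumulants of their entries. Our main estimate is the following. Its essential feature is that the prefactor contains only one power of $r$, whatever the order $t$.

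**Lemma 3.** *Let $\nu=r-1$, and let $v_1,\dots,v_r\in\mathbb R^\nu$ satisfy $\langle v_i,v_j\rangle=1_{i=j}-1/r$. Let $O$ be uniform on $O(\nu)$, and put $Y_q=\sum_j(Ov_j)^{\otimes q}$. If $t$ and $Q=q_1+\dots+q_t$ are at most $R\le\sqrt\nu$, then*
$$\|\kappa(Y_{q_1},\dots,Y_{q_t})\|\le r\,(4R^3)^t\,(R\nu^{-1/4})^Q .$$

**Revealing degrees one and two.** Write $X=X_{\le2}+X_+-X_-$, where
$$X_+=k^{-1/2}\sum_{4\le p\le P}a_p\sum_{j\le k/2}c_j^{\otimes p},$$
and $X_-$ is the same sum over $j>k/2$. Project $F$ onto degrees at least four. Since $\|X_+-X_-\|^2=\beta_P$, expanding the squared error shows that it suffices to prove
$$|\mathbb E\langle F,X_\pm\rangle|^2\le (KR^{16}/k)\,\mathbb E\|F\|^2. \tag{6}$$

By symmetry, consider $X_+$. Put $r=k/2$, and condition on the last $r$ columns of $C$ and on $\sum_{j\le r}c_j=\sqrt r\,e$. This fixes $X_{\le2}$ and $X_-$, whose contribution can be subtracted from $y$. Conditionally,
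$$c_j=r^{-1/2}e+Ov_j\qquad(j\le r),$$
with $O$ and $v_j$ as in Lemma 3, in the orthogonal complement of $e$ and the revealed columns.

Let $\kappa_t$ be the conditional cumulant of $X_+$ of order $t\le D+1$. Expand each $c_j^{\otimes p}$, and use multilinearity and Lemma 3:
$$\|\kappa_t\|\le r\Big(4R^3k^{-1/2}\sum_{p\ge4}(R\nu^{-1/4}+r^{-1/2})^p\Big)^t\le k\,(Lk^{-3/2})^t,\qquad L=KR^7. \tag{7}$$
Here we used that the hypothesis implies $R^{16}\le k/K$.

Schramm and Wein [SW22, Thm. 2.2] prove the following. If a scalar $w$ and a vector $V$ are bounded and independent of a standard Gaussian $z$, then every polynomial $f$ of degree at most $D$ satisfies
$$\big(\mathbb E\,wf(V+z)\big)^2\le\mathbb Ef(V+z)^2\cdot\sum_{t=0}^D\frac1{t!}\|\kappa(w,\underbrace{V,\dots,V}_{t})\|^2 .$$
Apply this conditionally on $A'$, to each coordinate of $X_+$. By Cauchy–Schwarz, (6) follows once we show
$$\sum_{t=0}^D\frac{\mathbb E_{A'}\|(A'^{\otimes t}\otimes I)\kappa_{t+1}\|^2}{\sigma^{2t}\,t!}\le\frac{KR^{16}}k. \tag{8}$$

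**Traces of cumulants.** Let $\operatorname{tr}^\ell$ contract $\ell$ disjoint pairs of slots of a cumulant. We claim that, for $2\ell<t$,
$$\|\operatorname{tr}^\ell\kappa_t\|\le(\ell+1)^t\,k^{\ell+1}(Lk^{-3/2})^t. \tag{9}$$

Since $\|X_+\|^2$ is constant, its joint cumulant with any nonempty list $Z$ of random variables vanishes. The product formula for cumulants then gives
$$\sum_i\kappa(X_{+,i},X_{+,i},Z)=-\sum_{I}\sum_i\kappa(X_{+,i},Z_I)\,\kappa(X_{+,i},Z_{I^c}), \tag{10}$$
where $I$ ranges over all subsets of the list.

Process the $\ell$ pairs in order. Whenever both slots of a pair belong to the same cumulant factor, split that factor by (10). The list $Z$ is never empty, because each factor has a free slot or a slot contracted with another factor.

Each resulting term has at most $\ell+1$ factors, whose orders sum to $t$. Label each new factor by the pair that created it. A term is then determined by the assignment of slots to labels, so there are at most $(\ell+1)^t$ terms. All contractions now join different factors, so the norm of a term is at most the product of the norms of its factors. Applying (7) proves (9).

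**Averaging over the measurements.** By Wick's formula, the expectation in the $t$-th term of (8) is a sum over at most $2^tt!$ pairings of $2t$ copies of $A'$. Consider a pairing with $\ell$ pairs inside the first group of $t$ copies, and hence $\ell$ inside the second. It leaves at most $t-\ell$ free row indices, and so contributes at most $m^{t-\ell}\|\operatorname{tr}^\ell\kappa_{t+1}\|^2$.

Use (9) and $m^{t-\ell}k^{2\ell}\le\bar m^t$. With $\Lambda=(D+1)^2L^2\le KR^{16}$, the left side of (8) is at most
$$\frac\Lambda k\sum_{t=0}^D\Big(\frac{2\Lambda\bar m}{\sigma^2k^3}\Big)^t\le\frac{2\Lambda}k .$$
This proves (8) and the proposition. ∎

### B.2 Proof of Lemma 3

If some $q_a=0$, then $Y_{q_a}=r$ is constant and the claim is immediate. If $Q$ is odd, the cumulant vanishes by the symmetry $O\mapsto-O$. We assume that neither case occurs.

The plan is to find the order in $1/\nu$ of each term for fixed $Q$, and to make this quantitative by analyticity. Such orders were studied in [CS06], and the passage to quantitative bounds is in the spirit of [Che+24].

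**Expansion in pairings.** For a pairing $\pi$ of $\{1,\dots,Q\}$, let $\delta_\pi(i)$ indicate that the multi-index $i$ is constant on each pair. Let $\lambda(\pi,\pi')$ be the number of cycles in the union of two pairings, and define the matrix
$$\Gamma(z)_{\pi\pi'}=z^{Q/2-\lambda(\pi,\pi')}.$$
When $\Gamma(1/\nu)$ is invertible, the Weingarten formula [CS06] states that
$$\mathbb E\prod_{l=1}^QO_{i_lj_l}=\nu^{-Q/2}\sum_{\pi,\pi'}\delta_\pi(i)\delta_{\pi'}(j)\,[\Gamma(1/\nu)^{-1}]_{\pi\pi'} .$$

The diagonal entries of $\Gamma(z)$ equal one. For complex $|z|\le Q^{-2}$, its absolute row sums are
$$\prod_{l=0}^{Q/2-1}(1+2l|z|)\le e^{1/4}<3/2.$$
So $\Gamma(z)^{-1}$ is analytic on this disc, with entries of modulus at most $2$.

Split the $Q$ factors $O_{i_lj_l}$ into $t$ monomials of degrees $q_1,\dots,q_t$. By the moment–cumulant formula, their joint cumulant is
$$\nu^{-Q/2}\sum_{\pi,\pi'}\delta_\pi(i)\delta_{\pi'}(j)\,\phi_{\pi\pi'}(1/\nu). \tag{11}$$
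Here $\phi_{\pi\pi'}(z)$ is a sum over the partitions $\mathcal P$ of the monomials that cut no pair of $\pi$ or $\pi'$. Each summand is $(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!$ times one entry of the corresponding inverse matrix for each block. Since $\sum_{\mathcal P}|\mathcal P|!\le t^t$, the function $\phi_{\pi\pi'}$ is analytic and satisfies
$$|\phi_{\pi\pi'}(z)|\le(2t)^t\qquad\text{for }|z|\le Q^{-2}. \tag{12}$$

**Order of vanishing.** View the pairs of $\pi'$ as edges of a multigraph on the $t$ monomials, and let $g$ be its number of connected components. We claim that $\phi_{\pi\pi'}$ vanishes at zero to order at least $g-1$.

Fix $Q$, put $h=Q/2$, and let $\nu\to\infty$. Choose $i$ and $j$ to label the pairs of $\pi$ and $\pi'$, respectively, by $1,\dots,h$. By (11), $\phi_{\pi\pi'}(1/\nu)$ is then the joint cumulant of $t$ monomials $\mu_1,\dots,\mu_t$ in the $h\times h$ corner $\Xi$ of $\sqrt\nu\,O$. Monomials in different components involve disjoint sets of columns of $\Xi$.

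On $\|\Xi\|_{\rm op}<\sqrt\nu$, this corner has density proportional to [Eat89, Ch. 7]
$$\det(I-\Xi^T\Xi/\nu)^{(\nu-2h-1)/2}=\exp\Big(-\tfrac12\|\Xi\|^2+\sum_{l\ge1}\nu^{-l}V_l\Big),$$
where
$$V_l=\frac{2h+1}{2l}\operatorname{tr}\big[(\Xi^T\Xi)^l\big]-\frac{1}{2(l+1)}\operatorname{tr}\big[(\Xi^T\Xi)^{l+1}\big] .$$
For large $\nu$, the displayed density is at most $e^{-\|\Xi\|^2/4}$. We may therefore discard $\|\Xi\|>\nu^{1/8}$ and apply Taylor's theorem on the rest. The asymptotic expansion of every moment in powers of $1/\nu$ is thus obtained by termwise integration.

Consequently, the coefficient of $\nu^{-l}$ in $\phi_{\pi\pi'}(1/\nu)$ is a linear combination of cumulants
$$\kappa(\mu_1,\dots,\mu_t,V_{l_1},\dots,V_{l_u}),\qquad l_1+\dots+l_u=l,$$
evaluated at a standard Gaussian $\Xi$.

The columns are now independent. After expanding the $V_{l_a}$ into monomials, a cumulant therefore vanishes unless these monomials connect all $g$ components. Each monomial of $V_{l_a}$ involves at most $l_a+1$ columns, so it lowers the number of components by at most $l_a$. Hence the coefficient vanishes for $l<g-1$, as claimed.

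By (12) and the Schwarz lemma, for every $\nu\ge Q^2$,
$$|\phi_{\pi\pi'}(1/\nu)|\le(2t)^t(Q^2/\nu)^{g-1}. \tag{13}$$

**Summation.** Contracting (11) with the vectors $v_j$ gives
$$\kappa(Y_{q_1},\dots,Y_{q_t})=\nu^{-Q/2}\sum_{\pi,\pi'}\phi_{\pi\pi'}(1/\nu)\,\delta_\pi\sum_{j_1,\dots,j_t}\ \prod_{\{a,b\}}\langle v_{j_a},v_{j_b}\rangle,$$
where the product runs over the edges of the multigraph of $\pi'$.

The Gram matrix of the $v_j$ has entries of modulus at most one and absolute row sums at most two. Keeping only a spanning forest bounds the inner sum by $r^g2^{t-g}$. The factor $\nu^{-(g-1)}$ in (13) cancels all but one power of $r$.

Finally, $\|\delta_\pi\|=\nu^{Q/4}$, there are at most $Q^Q$ pairs $(\pi,\pi')$, and $r\le2\nu$. Therefore
$$\|\kappa(Y_{q_1},\dots,Y_{q_t})\|\le r\,Q^Q\nu^{-Q/4}(2t)^t(2Q^2)^t\le r\,(4R^3)^t(R\nu^{-1/4})^Q .$$
∎

## C Proof of Proposition 1

Work on the event of Lemma 1. The vector $A^Ty$ has mean $x^*$ and covariance at most $2\|x^*\|^2I/m$. Thus $\mathcal E_{\le2}^*A^Ty$ estimates the part of $g_C$ of degree at most two with mean squared error $O(k^2/m)+o(1)$. Applying $\mathcal E$ and Lemma 1 proves the first claim.

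For the second, fix an odd $S>1/\epsilon$, and split the measurements into $S$ batches of equal size, discarding any remainder. From each batch, rescaled to be unbiased, form $(\sqrt k/a_4)\mathcal E_4^*A^Ty$ as a $k^2\times k^2$ matrix.

This gives independent matrices $M_l=\bar T+Z_l$, where $\|\bar T-T_4(C)\|=o(1)$ and $Z_l$ is centered with covariance $O(k/m)I$. In particular, for fixed matrices $H,H'$,
$$\mathbb E\|HZ_lH'\|^2=O(k/m)\|H\|^2\|H'\|^2.$$
Expand the product $M_1\cdots M_S$, and use $\|I\|^2=k^2$ and $\|\bar T^j\|^2=O(k)$ for $1\le j\le S$. A term with $1\le u<S$ noise factors has mean squared norm $O(k(k^3/m)^u)=o(k)$. The term with $S$ noise factors has mean squared norm $O(k^2(k^3/m)^S)=o(k)$.

Since $T_4(C)^S=T_4(C)$, the symmetrization of $a_4k^{-1/2}M_1\cdots M_S$ estimates the degree-four part of $g_C$ with mean squared error $o(1)$. Adding its image under $\mathcal E$ to the linear estimate proves the claim. ∎
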